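# BFGS without symmetry: superlinear convergence on nonsymmetric equations and forward-backward residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local theory of the BFGS method assumes a symmetric Jacobian. The forward-backward residual of a composite minimization problem does not have one. Themelis, Stella and Patrinos observed that BFGS works very well on it nonetheless, and asked why. We show that symmetry is not needed. For every matrix $J$ with $J+J^\top\succ0$, the unmodified BFGS method with unit steps solves $Jx=b$ at an R-superlinear rate from almost every initial point and matrix. The proof rests on a determinant that never increases along the iterations, and is constant only on an unstable family of planar spirals. On nonlinear equations these spirals are the only obstruction to superlinear convergence, and omitting an update when one is detected removes it. Without this safeguard the worst-case rate is exactly $2\sin\vartheta$, where $\vartheta$ is the half-angle of the numerical range of the Jacobian. Local convergence from every initial matrix is therefore guaranteed precisely when $\vartheta<\pi/6$. This condition holds at every nondegenerate solution of a convex composite problem, and for small stepsizes in the nonconvex case.

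## 1. Introduction

We study the iteration
$$x_{k+1}=x_k-H_kR(x_k),\tag{1.1}$$
with symmetric positive definite matrices $H_k$ generated by the BFGS formula, for solving $R(x)=0$ in $\mathbb R^n$. The following is assumed throughout.

**Assumption I.** The mapping $R$ vanishes and is strictly differentiable at $x^\star$. Its Jacobian $J$ at $x^\star$ is *accretive*, that is, $J+J^\top\succ0$.

Accretivity makes the update well defined for all steps near $x^\star$. We do not assume $J=J^\top$.

The motivating example is the minimization of $\varphi=f+g$, with $f$ smooth and $g$ nonsmooth, through the *forward-backward residual*
$$R_\gamma(x)=\tfrac1\gamma\big(x-T_\gamma(x)\big),\qquad T_\gamma(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x)).\tag{1.2}$$
Themelis, Stella and Patrinos [15] globalized quasi-Newton methods for $R_\gamma$ by means of the forward-backward envelope, and proved superlinear convergence for Broyden's update. In their experiments BFGS did better than Broyden's update, although the Jacobian of $R_\gamma$ is not symmetric. They left the explanation as an open problem, and suggested that it lies in the similarity of this Jacobian to a positive definite matrix.

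Existing analyses of BFGS do not address the question. From Broyden, Dennis and Moré [4] and Byrd and Nocedal [5] to the explicit rates of Rodomanov and Nesterov [10], they measure the distance of $H_k^{-1}$ from a symmetric matrix that nearly satisfies all the secant equations. For $J\ne J^\top$ the Jacobian cannot play this role. Work on composite problems has accordingly taken one of three routes:

- using Broyden's update [1, 14];
- assuming a Dennis–Moré condition [2, 13];
- applying BFGS to a symmetric object, at the price of second-order information on $f$ or $g$ [9, 12].

**Contributions.** Let $\vartheta\in[0,\pi/2)$ be the least angle such that $|\arg z^*Jz|\le\vartheta$ for all nonzero $z\in\mathbb C^n$. To our knowledge, the following are the first superlinear convergence results for BFGS with a general nonsymmetric Jacobian.

- On every accretive linear system, (1.1) converges R-superlinearly for almost every $(x_0,H_0)$ (Theorem 5.1).
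- On nonlinear equations, a sequence converging to $x^\star$ has R-linear rate at most $2\sin\vartheta$. It converges R-superlinearly unless it spends almost all of its time near certain planar spirals. If $\vartheta<\pi/6$, the method converges locally from every $H_0$. The rate and the threshold are both sharp (Theorem 4.2, Example 3.4).
- If an update is omitted whenever a scalar test detects a spiral, the method converges locally and R-superlinearly from every $H_0$, under Assumption I alone (Theorem 4.3).
- For the residual (1.2) of a convex problem, $2\sin\vartheta\le\sqrt{\gamma L_f}<1$. For nonconvex problems, $\vartheta=O(\sqrt\gamma)$. This yields a globally and superlinearly convergent BFGS method that uses only the forward-backward oracle (Section 6).

The relevant property of the Jacobian is thus its numerical range, and no similarity to a symmetric matrix is needed. Iteration (1.1) is the unit step of PANOC [13]. The ZeroFPR algorithm of [15] inserts a forward-backward step between consecutive quasi-Newton steps, and our theorems do not cover that interleaved sequence.

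**Organization of the paper.** Section 2 collects basic estimates. Section 3 introduces the monotone determinant and the spirals. Section 4 treats nonlinear equations, Section 5 proves the almost everywhere result, and Section 6 returns to composite minimization. Three technical proofs are deferred to Appendix A.

## 2. Preliminaries

### 2.1. Notation

Convergence is *R-superlinear* if $\|x_k-x^\star\|^{1/k}\to0$, finite termination included. We write $\log^+=\max\{\log,0\}$. The letter $C$ denotes constants that may change from line to line and are independent of the iteration count.

The angle $\vartheta(J)$ is invariant under congruence, and does not increase when $J$ is compressed to a subspace. Iteration (1.1) is invariant under the substitution $x=L\tilde x$, $\tilde R=L^\top R$, $\tilde H=L^{-1}HL^{-\top}$. We therefore normalize
$$J+J^\top=2I,$$
so that $J-I$ is skew-symmetric with norm $\tan\vartheta$. This normal form shows that every accretive $G$ of angle at most $\vartheta$ satisfies
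$$|v^\top Gz|\le\frac{\sqrt{v^\top Gv}\,\sqrt{z^\top Gz}}{\cos\vartheta},\qquad \|G\|\le\frac{\operatorname{tr}G}{\cos\vartheta}.\tag{2.1}$$

The *Krylov determinant* is $\operatorname{Kr}(M,z)=\det[z,Mz,\dots,M^{n-1}z]$. It is unchanged if a multiple of $I$, or a matrix $zv^\top$, is added to $M$. Hence
$$\operatorname{Kr}\left(\begin{pmatrix}*&*\\c&M'\end{pmatrix},e_1\right)=\operatorname{Kr}(M',c).\tag{2.2}$$
Any unit vector $z$ can be completed to an orthonormal basis in which $M$ is upper Hessenberg. In that basis $\operatorname{Kr}(M,e_1)=\prod_iM_{i+1,i}^{\,n-i}$.

### 2.2. BFGS iterations

Let $r_k=R(x_k)$, $s_k=-H_kr_k$, $y_k=r_{k+1}-r_k$ and $B_k=H_k^{-1}$. We often drop the index $k$ and mark $k+1$ by a plus sign. Put
$$\alpha=s^\top y,\quad\beta=-s^\top r,\quad a=\frac\alpha\beta,\quad\omega=\frac{\|r\|^2}\beta,\quad\rho=\sqrt{\frac{\beta^+}\beta},\quad\hat s=\frac s{\sqrt\beta}.$$
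With $V=I-sy^\top/\alpha$, the update reads
$$H^+=VHV^\top+\frac{ss^\top}\alpha,\qquad B^+=B-\frac{rr^\top}\beta+\frac{yy^\top}\alpha,\qquad\det B^+=a\det B.\tag{2.3}$$

We use its product form [3]. Write $H=ZZ^\top$. Then $u=Z^{-1}\hat s$ is a unit vector, $Z^\top r=-\sqrt\beta\,u$, and $Z^\top y=\sqrt\beta(au+c)$ for some $c\perp u$. Substitution in (2.3) shows that one can take $Z^+=ZN$, with
$$N=I+u\Big((a^{-1/2}-1)u-\frac ca\Big)^{\!\top},\qquad \rho u^+=\frac{1-a}{\sqrt a}\,u-\frac ca.\tag{2.4}$$
Expanding $NN^\top-I$ and $\rho Nu^+$ gives
$$H^+-H=\rho\big(\hat s\,\hat s^{+\top}+\hat s^+\hat s^\top\big)+(a-1-\rho^2)\,\hat s\hat s^\top.\tag{2.5}$$

For $k\ge1$ let $p_k=Z_k^{-1}s_{k-1}/\sqrt{\alpha_{k-1}}$. Since $Nu=u/\sqrt a$, we have $p^+=u$. The central quantity of this paper is the *alignment*
$$\kappa_k=\frac{|s_{k-1}^\top(r_k+y_k/a_k)|}{\sqrt{\alpha_{k-1}\beta_{k+1}}}=\frac{|p_k^\top c_k|}{a_k\rho_k}\in[0,1].\tag{2.6}$$

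A *run of length $K$* consists of $K$ such steps with nonzero residuals and with errors $\varepsilon_k=\|y_k-Js_k\|/\|s_k\|\le\frac12$. The next lemma is the trace and determinant argument of [5].

**Lemma 2.1 (Bounds on average).** *In every run of length $K$,*
$$\|B_K\|+\sum_{k<K}\Big(\omega_k+\frac1{a_k}+|\log a_k|\Big)\le CK,\qquad\sum_{k<K}\log a_k\le C\log(2K),$$
*where $C$ depends only on $J$ and on bounds for $H_0^{\pm1}$. Moreover,*
$$\|s\|\le2a\|r\|,\qquad\|r^+\|\le(1+Ca)\|r\|,\qquad\rho^2\le2(1+Ca)^2\omega a^+.\tag{2.7}$$

*Proof.* We have $\|y\|\le C\|s\|$ and $\|s\|^2\le2a\beta\le2a\|s\|\|r\|$. This gives the first two bounds in (2.7), as well as $2a\omega\ge1$. The third bound follows from $\rho^2=\omega\|r^+\|^2/(\omega^+\|r\|^2)$.

By (2.3), $\operatorname{tr}B^+\le\operatorname{tr}B-\omega+C$. This bounds $\|B_K\|$, $\sum\omega_k$ and $\sum1/a_k$. Finally, $\sum\log a_k=\log(\det B_K/\det B_0)$ and $|\log a|\le\log a+2/a$. ∎

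## 3. A monotone determinant

In this section $R(x)=Jx$. Put $G=Z^\top JZ$ and $E=G-I$. Then $Gu=au+c$, and the secant equation reads $Gp=p$. The iteration becomes the *reduced map*
$$(G,p,u)\mapsto(N^\top GN,\,u,\,u^+).$$
In an orthonormal basis with $u=e_1$,
$$G=\begin{pmatrix}a&b^\top\\c&G_{22}\end{pmatrix},\qquad G^+=\begin{pmatrix}1&(b-c)^\top/\sqrt a\\0&G_{22}-cb^\top/a\end{pmatrix}.\tag{3.1}$$

### 3.1. Basic identities

Define
$$\Omega=\det(E+up^\top),\qquad\Theta=\det(E+pp^\top),\qquad W=\frac{|\Omega|}{\sqrt{\det G}}.$$

**Theorem 3.1 (Monotonicity).** *If $\rho>0$, then*
$$W^+=\kappa W.\tag{3.2}$$
*Moreover,*
$$|\Omega^+|=\frac{\kappa|\Omega|}{\sqrt a},\qquad\Theta^+=\frac{(u^\top p)\,\Omega}a,\qquad|\operatorname{Kr}(G^+,u^+)|=\frac{|\Omega^+|}{(a\rho)^{n-1}}\,|\operatorname{Kr}(G,u)|.\tag{3.3}$$

*Proof.* Since $Ep=0$, column operations in a basis starting with $p$ give
$$\det(E+uz^\top)=(z^\top p)\,\Omega\qquad\text{for all }z.\tag{3.4}$$
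By (2.4) and (3.1),
$$\rho\,\Omega^+=\det\begin{pmatrix}(1-a)/\sqrt a&(b-c)^\top/\sqrt a\\-c/a&E_{22}-cb^\top/a\end{pmatrix}.$$
Subtract the first column times $b^\top$ from the other columns. Then multiply the first column by $-a$ and the first row by $a^{-1/2}$. The resulting matrix is $E-uc^\top/a$, so $\sqrt a\,\rho\,\Omega^+=(c^\top p)\Omega/a$. This is the first identity in (3.3). Together with $\det G^+=\det G/a$ it gives (3.2).

The second identity follows from $\Theta^+=\det(E_{22}-cb^\top/a)=\det(E+uu^\top)/a$.

For the third, consider any state in an orthonormal basis with $p=e_1$. Let $E'$ and $u'$ be the trailing blocks of $E$ and $u$. Then
$$[u,Eu,\dots,E^{n-1}u]=(E+up^\top)\operatorname{diag}\big(1,[u',E'u',\dots,E'^{\,n-2}u']\big),$$
and so
$$\operatorname{Kr}(G,u)=\Omega\cdot\operatorname{Kr}(E',u').\tag{3.5}$$
For the new state, $E'=E_{22}-cb^\top/a$ and $u'=-c/(a\rho)$. Now use (2.2). ∎

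**Lemma 3.2 (Invariant subspaces).** *Suppose that a $G$-invariant subspace $\mathcal U$ contains $u$. Then all subsequent steps lie in $Z\mathcal U$, and the restrictions to $\mathcal U$ evolve by the reduced map. The inclusion of the steps remains true if some updates are omitted. In particular, if $\Omega=0$, all subsequent steps lie in a proper subspace.*

*Proof.* We have $c\in\mathcal U$, so $N$ is block diagonal with respect to $\mathcal U\oplus\mathcal U^\perp$. Hence $\mathcal U$ is $G^+$-invariant, it contains $u^+$, and $Z^+\mathcal U=Z\mathcal U$. If the update is omitted, then $N=I$ and $u^+$ is parallel to $Eu$, with the same consequences. The last claim follows from (3.5). ∎

### 3.2. Spirals

We call $(G,p,u)$ a *spiral* if $p\perp u$ and $Gu=u+qp$ for some $q\ne0$.

**Lemma 3.3 (The equality case).**

1. *$\kappa=1$ if and only if the state is a spiral. In that case $a=1$ and $\rho=|q|\le2\sin\vartheta$.*
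2. *If $\sigma$ is small, $1-\kappa\le\sigma^2$ and $a\ge\sigma^3$, then $\rho\le3$. Moreover $a-1$, $p^\top u$ and one of $c\pm\rho p$ are $O(\sigma)$, with absolute constants.*

*Proof.* Let $1-\kappa\le\sigma^2$. By (2.4) and (2.6), the three quantities
$$\min_\pm\Big\|\frac c{a\rho}\pm p\Big\|,\qquad|p^\top u|,\qquad\frac{|1-a|}{\sqrt a\,\rho}$$
are at most $\sqrt2\sigma$. For $\sigma=0$ this describes a spiral, and the converse is immediate. At a spiral, $G$ acts on $\operatorname{span}\{p,u\}$ as $\left(\begin{smallmatrix}1&q\\0&1\end{smallmatrix}\right)$. The numerical range of this matrix is the disc with center $1$ and radius $|q|/2$, which proves (1).

Accretivity of $G$ on $\operatorname{span}\{p,u\}$ gives $|(1+a)p^\top u+p^\top c|\le2\sqrt a$. Therefore
$$a\rho\kappa\le2\sqrt a+\sqrt2\sigma(1+a),\qquad|1-a|\le6\sigma+4\sigma^2\frac{1+a}{\sqrt a}.$$
For $a\ge\sigma^3$ the second inequality forces $a=1+O(\sigma)$. The first then gives $\rho\le3$, and (2) follows. ∎

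**Example 3.4 (Linear convergence and divergence).** Let $\vartheta>0$. There is a plane, invariant under $J$ and $J^\top$, on which $J$ acts as complex multiplication by $1+i\tan\vartheta$. Choose $Z$ block diagonal, with columns $1$ and $-ie^{i\vartheta}$ in this plane, and let $p=e_1$, $u=e_2$. This is a spiral with $q=2\sin\vartheta$.

By (2.4) and (3.1), the next state is a spiral with the same $q$. At each of these states $G^\top u=u$, that is, $s_k=-J^{-\top}r_k$. Thus BFGS performs Newton's method with the *transposed* Jacobian, and
$$\|x_k\|=(2\sin\vartheta)^k\|x_0\|.$$
For $\vartheta\ge\pi/6$ the iterates do not converge, however small $x_0$ is.

## 4. Convergence on nonlinear equations

### 4.1. The unmodified method

We pass to a stationary limit of a slow run by Krylov–Bogolyubov averaging. A monotone quantity must be constant on such a limit.

**Proposition 4.1 (Slow runs follow spirals).** *Fix $H_0$ and $\lambda>0$. Consider a sequence of runs from $H_0$, of lengths $K\to\infty$, such that $\frac1K\sum_{k<K}\varepsilon_k\to0$ and $\|r_K\|\ge\lambda^K\|r_0\|$. Then*
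$$\frac1K\sum_{0<k<K}(1-\kappa_k)\to0\qquad\text{and}\qquad\lambda\le2\sin\vartheta.$$

*Proof.* It suffices to prove the claims along a subsequence of any given subsequence.

*Step 1: a stationary limit.* Choose $k$ uniformly in $\{0,\dots,K-1\}$, and consider the random sequence $(r_{k+i},s_{k+i})_{i\ge0}/\|r_k\|$, extended arbitrarily beyond the end of the run. By Lemma 2.1 and the lower bound on $\|r_K\|$, the variables
$$\omega_k,\qquad|\log a_k|,\qquad\big|\log(\|r_{k+1}\|/\|r_k\|)\big|$$
have bounded means. The laws of the random sequences are therefore tight. Along a subsequence they converge, and by Skorokhod's representation we may assume that convergence is almost sure.

The limit $(r_i,s_i)_{i\ge0}$ satisfies $\beta_i>0$ and $r_{i+1}=r_i+Js_i$. Its law is invariant under shifting and renormalizing. The subspaces $\operatorname{span}\{s_l:l\ge i\}$ decrease with $i$, and their dimensions have the same law. Almost surely they all equal one subspace $\mathcal V$.

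*Step 2: the limit is a BFGS sequence on $\mathcal V$.* The matrices themselves need not converge. By (2.3) and (2.5), however, the differences $B_i-B_l$ and $H_i-H_l$ do. Since $B_ls_l=-r_l$, the vectors $B_is_l$ and $H_ir_l$ converge for all $i,l$.

The limits of $s_{l'}^\top B_is_l$ therefore define a positive semidefinite form $\mathsf B_i$ on $\mathcal V$. We check that it is definite. Suppose $\mathsf B_i(z,z)=0$, and approximate $z$ by a fixed linear combination of steps. The inequality
$$(r_l^\top z)^2\le(r_l^\top H_ir_l)(z^\top B_iz)$$
gives $r_l^\top z=0$ for all $l$ in the limit. Hence $z\perp J\mathcal V$, and $z=0$ by accretivity.

Passing to the limit in (2.3), we obtain an exact BFGS sequence for the compression of $J$ to $\mathcal V$.

*Step 3: the limit consists of spirals.* Let $W_i$, $i\ge1$, be computed on $\mathcal V$. This is a stationary sequence. It is nonincreasing by (3.2), and hence almost surely constant. It is positive by Lemma 3.2 and the definition of $\mathcal V$.

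So $\kappa_i=1$, and Lemma 3.3 gives $a_i=1$ and $\rho_i\le2\sin\vartheta$. In the original runs, $\kappa_k\to1$ in probability. This is the first claim.

*Step 4: the rate.* Both $\log^+\omega_k$ and $\log^+(1/a_k)$ are uniformly integrable, because $\omega_k$ and $1/a_k$ have bounded means. As $a_k\to1$ in probability, the mean of $\log^+(1/a_k)$ tends to zero. Since $\sum\log a_k\le C\log(2K)$, so does the mean of $\log^+a_k$.

By (2.7), $\log^+\rho_k$ is then uniformly integrable over $k<K-1$. Also $\log^+a_{K-1}=o(K)$, and $\beta_{K-1}\ge\|r_{K-1}\|^2/(CK)$. Thus
$$\sum_{k<K-1}\log\rho_k=\tfrac12\log\frac{\beta_{K-1}}{\beta_0}\ge K\log\lambda-o(K).$$
Fatou's lemma gives $\lambda\le2\sin\vartheta$. ∎

**Theorem 4.2 (Convergence of BFGS).**

1. *If a sequence (1.1) converges to $x^\star$, then*
$$\limsup_k\|x_k-x^\star\|^{1/k}\le2\sin\vartheta.$$
*The convergence is R-superlinear unless $\liminf_K\frac1K\sum_{0<k<K}(1-\kappa_k)=0$.*
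2. *Let $\vartheta<\pi/6$ and $\lambda\in(2\sin\vartheta,1)$. For every $H_0\succ0$ there is a constant $C$ such that, for all $x_0$ sufficiently close to $x^\star$, the iteration is well defined and $\|x_k-x^\star\|\le C\lambda^k\|x_0-x^\star\|$.*

*Proof.* (1) Strict differentiability gives $\varepsilon_k\to0$, and $\|r_k\|$ is comparable to $\|x_k-x^\star\|$. Apply Proposition 4.1 to initial segments of a tail of the sequence.

(2) By Proposition 4.1, there are $\varepsilon\in(0,\frac12]$ and $K_0$ such that every run from $H_0$ with errors at most $\varepsilon$ and length $K\ge K_0$ satisfies $\|r_K\|<\lambda^K\|r_0\|$. Lemma 2.1 covers shorter runs, so $\|r_K\|\le C\lambda^K\|r_0\|$ for all $K$.

The remainder $e(x)=R(x)-J(x-x^\star)$ is $\varepsilon$-Lipschitz on a closed ball about $x^\star$. Let $\Pi$ be the projection onto this ball. The estimate applies to all BFGS sequences for the mapping $J(x-x^\star)+e(\Pi x)$. Those starting close enough to $x^\star$ never leave the ball, and are therefore sequences for $R$. ∎

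### 4.2. Removing the exception

Fix $\bar\kappa\in[\frac12,1)$, as close to $1$ as desired. *Safeguarded BFGS* is (1.1) with one additional rule:

> If the update of iteration $k-1$ was kept, $a_k\in[\frac12,2]$ and $\kappa_k\ge\bar\kappa$, discard the update of iteration $k$ and set $H_{k+1}=H_k$.

Here $\kappa_k$ is computed from the tentative update. The test needs no further evaluation of $R$.

**Theorem 4.3 (Superlinear convergence with the safeguard).** *For safeguarded BFGS, the conclusion of Theorem 4.2(2) holds for every $\vartheta<\pi/2$ and every $\lambda\in(0,1)$. Every sequence converging to $x^\star$ does so R-superlinearly.*

*Proof.* We show that no sequence of safeguarded runs satisfies the hypotheses of Proposition 4.1. The claims then follow as in Theorem 4.2.

At a discarded update,
$$\|c\|\le a\rho\le2|p^\top c|\le2a+C\sqrt a\le C.$$
The value of $\beta^+$ actually used is therefore $\beta((a-1)^2+\|c\|^2)\le C\beta$. From $r=r^+-y$ we get $\omega\le C(1+\omega^+)$. Discarded updates are never consecutive, and $\omega\le\|B\|$ at the last step. So Lemma 2.1 remains valid.

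Steps 1 and 2 above now apply, with the indicators of discarded updates included in the random sequence. Suppose that an update $i\ge1$ is discarded in the limit. The previous one was kept, so $E_i$ is singular on $\mathcal V$. Its range is a proper invariant subspace of $G_{i+1}=G_i$ that contains $u_{i+1}$. By Lemma 3.2 this contradicts the definition of $\mathcal V$.

So no such update is discarded, and Step 3 gives $\kappa_i=a_i=1$. But then the test is passed in the approximating runs, a contradiction. ∎

**Remark 4.4 (Finite termination).** On a linear system, the same subspace argument shows that BFGS terminates within $2n$ steps if every second update is omitted. This parallels Gay's theorem for Broyden's method [7].

## 5. Almost everywhere superlinear convergence

**Theorem 5.1 (BFGS on nonsymmetric linear systems).** *Let $R(x)=J(x-x^\star)$, with $J$ any accretive matrix. For Lebesgue almost every $x_0$ and $H_0\succ0$, the unmodified iteration (1.1) converges R-superlinearly to $x^\star$.*

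It is not enough to know that the spirals are unstable, because an orbit may approach them again and again. We show that a slow orbit must stay very close to them for a long time. We then use an invariant measure to prove that long visits are too rare.

We take $x^\star=0$. By Proposition 4.1 we may assume $J\ne J^\top$. After one step the iterates lie in
$$\mathcal X=\{(\bar p,H,s):\ \|\bar p\|=1,\ H\succ0,\ HJ\bar p=\bar p\},$$
where $\bar p$, taken modulo sign, is the direction of the previous step. From now on we count iterations from a point of $\mathcal X$.

Fix $\lambda\in(0,1)$ and a compact set $\mathcal C\subset\mathcal X$ on which $\operatorname{Kr}(HJ,s)\ne0$. Constants may depend on $J$, $\lambda$ and $\mathcal C$. Let $\mathcal B_K$ be the set of initial points in $\mathcal C$ for which $\|r_K\|\ge\lambda^K$. Throughout, $K$ is large and
$$\epsilon=\frac1{50n},\qquad\Lambda=\exp(K^\epsilon),\qquad m=\lfloor K^{1/10}\rfloor,\qquad\sigma=K^{-2/5}.$$

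### 5.1. Long visits to the spirals

**Lemma 5.2 (Growth of the matrices).** *For initial points in $\mathcal C$ and $k\le K$, we have $\|H_k\|\le\exp(CK^{\epsilon/2})$.*

*Proof.* See Appendix A. ∎

Since $G+G^\top=2Z^\top Z$, Lemmas 2.1 and 5.2 show that on $\mathcal B_K$
$$\|G_k\|\le\Lambda,\qquad G_k+G_k^\top\succeq\frac I{CK}\quad(k\le K),\qquad\sum_{k<K}|\log\rho_k|\le CK.\tag{5.1}$$
At such a state the reduced map, $\rho$ and $\kappa$ have Lipschitz constant at most $(\Lambda/\min\{\rho,1\})^C$ on a ball of the reciprocal radius. This is clear from (2.4) and (2.6).

**Lemma 5.3 (Slow orbits make a long visit).** *On $\mathcal B_K$ there is an index $1\le k<K-m$ such that $\rho_k\ge1/C$ and $1-\kappa_i\le\sigma^2$ for $k-1\le i\le k+m$.*

*Proof.* We first find an interval of at least $K/C$ indices on which $\sum(1-\kappa_i)\le K^{4\epsilon}$.

Suppose that on some interval of length at least $K/C$ we have an orbit of the reduced map in dimension $j$ with two properties:

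- it satisfies (5.1) up to constant factors;
- its $\rho_i$ and $\kappa_i$ differ from the true ones by $O(\exp(-K^{1+2\epsilon}))$.

This holds initially with $j=n$. It cannot hold with $j=1$, since then $\rho=0$ at the second step, whereas the true $\rho_i$ are at least $e^{-CK}$.

Divide the interval into thirds, and assume that $\sum(1-\kappa_i)>K^{4\epsilon}$ on the first. By (3.2), $|\Omega_i|\le\Lambda^C\exp(-K^{4\epsilon})$ on the second. By (3.3), at the end of the second third
$$|\operatorname{Kr}(G,u)|\le\exp(-K^{1+4\epsilon}/C).$$
Some subdiagonal entry of the Hessenberg form of $(G,u)$ is therefore at most $\exp(-K^{1+3\epsilon})$ in absolute value.

Replace this entry by zero. The product of the Lipschitz constants over the last third is at most $\exp(CK^{1+\epsilon})$. By Lemma 3.2, the leading block generates an orbit of smaller dimension with the two properties above. After fewer than $n$ such reductions we obtain the required interval.

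In that interval, at most $K^{4/5+4\epsilon}$ indices have $1-\kappa_i>\sigma^2$. They exclude only $O(mK^{4/5+4\epsilon})=o(K)$ choices of $k$. By (5.1), at least half of the indices have $\rho_k\ge1/C$. ∎

**Lemma 5.4 (Instability of the spirals).** *Let $G$ have angle at most $\vartheta$, and let $p,w$ be orthonormal with $Gp=p$. Let $\mathcal T$ be the set of $t\in\mathbb R$ such that the orbit starting from*
$$\Big(G,\ p,\ \frac{w+tp}{\sqrt{1+t^2}}\Big)$$
*has $\rho_0\ge1/C$ and, for $0\le i\le m$, satisfies $1-\kappa_i\le\sigma^2$ and the first two bounds in (5.1). Then $\operatorname{diam}\mathcal T\le\exp(-K^{2\epsilon})$ for large $K$, uniformly in $G,p,w$.*

*Proof.* See Appendix A. ∎

### 5.2. An invariant measure

Let $\mu=d\bar p\,dB_\perp\,ds$ on $\mathcal X$, where $B_\perp$ is the compression of $B$ to $\bar p^\perp$. Define
$$\nu=\frac{\mu}{(\det B)^n\,|\operatorname{Kr}(HJ,s)|}.$$

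**Lemma 5.5 (Invariance).** *On the set where $\operatorname{Kr}(HJ,s)\ne0$ and $\Omega^+\ne0$, the BFGS step is injective and preserves $\nu$. Moreover, the first step sends Lebesgue almost every $(x_0,H_0)$ outside any given $\mu$-null subset of $\mathcal X$.*

*Proof.* First let $B\succ0$ and $s\ne0$ be unconstrained, and write $s=\tau\bar p^+$. Fix $s$ and take an orthonormal basis starting with $\bar p^+$. The first column of $B$ is $(Js-r^+)/\tau$. The trailing block of $B^+$ is that of $B$, shifted by a function of this column. Thus $(B,s)\mapsto(\bar p^+,B^+,s^+,\tau)$ is injective, and
$$dB\,ds=\det B^+\,d\mu^+\,\frac{d\tau}{|\tau|}.\tag{5.2}$$
This proves the last assertion.

Where $J-B$ has rank $n-1$, we have
$$\mu=\delta((J-B)\bar p)\,d\bar p\,dB\,ds=\delta(\det(J-B))\,dB\,ds,$$
with Dirac factors understood through the coarea formula. Indeed, integration in $\bar p$ divides by the product of the $n-1$ nonzero singular values.

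It remains to express $\det(J-B)$ as a function of $\tau$, with $\bar p^+,B^+,r^+$ fixed. Use coordinates in which $B^+=I$, $J=G^+$ and $s=y=\tau e_1$, and put $A=E^++e_1e_1^\top$. Then $Ae_1=e_1$, $r=r^+-\tau e_1$ and $J-B=A-rr^\top/\beta$. Consequently
$$\beta\det(J-B)=\beta\det A-r^\top\operatorname{adj}(A)\,r=-r^\top\operatorname{adj}(A)\,r^+.$$
This is affine in $\tau$, with slope $\det(E^++r^+e_1^\top)=-\sqrt{\beta^+}\,\Omega^+$. It has a single zero, which proves injectivity.

At that zero $|\tau\,\partial_\tau\det(J-B)|=\sqrt a\,\rho\,|\Omega^+|$. In the original coordinates this is multiplied by $\det B^+$. By (5.2), the step therefore carries $\mu$ to $\mu^+/(\sqrt a\,\rho\,|\Omega^+|)$.

On the other hand, $\operatorname{Kr}(HJ,s)=\beta^{n/2}\det Z\cdot\operatorname{Kr}(G,u)$. By (3.3), the step multiplies its absolute value by $a^{-n}\sqrt a\,\rho\,|\Omega^+|$. Since $\det B^+=a\det B$, the measure $\nu$ is preserved. ∎

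The measure $\nu$ is infinite, but the next lemma shows that it diverges only logarithmically.

**Lemma 5.6 (Integrability).** *Let $J'+J'^\top=2I$, let $e$ be a unit vector, and let $L\ge2$ and $\eta\in(0,1)$. Integrating over symmetric matrices,*
$$\int_{\|H'\|\le L}\big|\det(H'J'-I)\operatorname{Kr}(H'J',e)\big|^{\eta-1}\,dH'\le(L/\eta)^C,$$
*where $C$ depends only on the dimension and on a bound for $\|J'\|$.*

*Proof.* See Appendix A. ∎

### 5.3. Proof of Theorem 5.1

*Step 1: coordinates.* Complete $\bar p$ by an orthonormal basis of $(J\bar p)^\perp$. The resulting basis has bounded condition number. In it we write
$$J=\begin{pmatrix}1&\zeta^\top\\0&J'\end{pmatrix},\qquad H=\begin{pmatrix}1&0\\0&H'\end{pmatrix},\qquad s=\tau\begin{pmatrix}t\,\|H'^{-1/2}e\|\\e\end{pmatrix},\tag{5.3}$$
with $\tau>0$ and $\|e\|=1$. Take $Z=\operatorname{diag}(1,H'^{1/2})$. Then $u=(w+tp)/\sqrt{1+t^2}$, where $G,p,w$ do not depend on $t$ or $\tau$.

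Put $q=p^\top Ew=\zeta^\top e/\|H'^{-1/2}e\|$ and $d=w^\top Ew$. Then
$$\Theta=\det(H'J'-I),\qquad\sqrt{1+t^2}\,\Omega=t\Theta+\det(E+wp^\top),\qquad p^\top c=\frac{q-td}{(1+t^2)^{3/2}}.\tag{5.4}$$
In particular, (3.5) and Lemma 5.6 show that $\operatorname{Kr}(HJ,s)\ne0$ for $\mu$-almost every point.

On $\mathcal B_K$ we have $e^{-CK}\le\rho\le\Lambda^C/\sqrt{1+t^2}$. So all states before time $K$ lie in the region
$$\|H'^{\pm1}\|\le C\Lambda,\qquad|t|\le e^{CK},\qquad|\log\tau|\le CK.$$
Let $\mathcal R$ be the part of this region where $|\operatorname{Kr}(G,u)|\ge\exp(-K^6)$, and let $\eta=K^{-6}$. Put $F=\sqrt{1+t^2}\,\Omega\operatorname{Kr}(H'J',e)$. On $\mathcal R$ we have $|F|^{-\eta}\le C$, so (3.5) gives
$$\nu\le\Lambda^C\,|F|^{\eta-1}\,dt\,\frac{d\tau}\tau\,dH'\,de\,d\bar p.\tag{5.5}$$

*Step 2: two estimates.*

**(a)** Let $\chi\in(0,1]$. Suppose that a set $\mathcal A\subset\mathcal R$ satisfies $\chi|\Theta|\le\Lambda^C|\Omega|$ and meets each $t$-line in measure at most $h$. Then $\nu(\mathcal A)\le\Lambda^Ch/\chi$. This is immediate from (5.5) and Lemma 5.6.

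By (3.3), the inequality between $\Theta$ and $\Omega$ holds at time $k$ whenever $\kappa_{k-1}\ge\chi$. It holds at time $0$ with $\chi=1$, by compactness of $\mathcal C$.

**(b)** We have $\nu(\mathcal R\cap\{|\zeta^\top e|\le e^{-K}\})\le\Lambda^Ce^{-K/2}$.

To see this, integrate (5.5) in $t$ using (5.4). This gives a factor at most $C|\Theta|^{\eta-1}/\eta$. By Lemma 5.6, the marginal density of $(\bar p,e)$ is then at most $\Lambda^C$. Now $\|\zeta\|$ is comparable to $\|(J-J^\top)\bar p\|$, and $J\ne J^\top$. So the directions $\bar p$ with $\|\zeta\|\le e^{-K/2}$ have measure $O(e^{-K/2})$. For any other $\bar p$, the same bound holds for the directions $e$ with $|\zeta^\top e|\le e^{-K}$.

*Step 3: the measure of $\mathcal B_K$.* Call a time $k<K$ *regular* if $\kappa_i\ge\exp(-(i+1)K^2)$ for all $i<k$. By (3.3), we have $|\Omega_i|\ge\exp(-K^4)$ up to a regular time. The state at a regular time therefore lies in $\mathcal R$. By Lemma 5.5, we may measure a set of initial points by measuring its image at such a time.

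Consider first the orbits in $\mathcal B_K$ with a regular time $k$ at which $\kappa_k<\chi e^{-K^2}$, where $\chi=e^{-kK^2}$. By (2.6) and (5.4), at that time
$$|q-td|\le\chi e^{CK-K^2}.$$
Outside the set in (b) we have $|q|\ge e^{-2K}$, which forces $|d|\ge e^{-CK}$. So $t$ is confined to an interval of length $\chi e^{CK-K^2}$. By (a) and (b), these orbits have total measure at most $K\Lambda^C(e^{-K/2}+e^{CK-K^2})$.

For the remaining orbits all times are regular. At the time provided by Lemma 5.3, Lemma 5.4 allows us to use (a) with $\chi=\frac12$ and $h=\exp(-K^{2\epsilon})$. Altogether,
$$\nu(\mathcal B_K)\le\exp(CK^\epsilon-K^{2\epsilon}).$$

This bound is summable. By the Borel–Cantelli lemma, almost every point of $\mathcal C$ satisfies $\|r_K\|<\lambda^K$ for all large $K$. Take countably many $\lambda\to0$ and an exhausting sequence of sets $\mathcal C$. The last assertion of Lemma 5.5 completes the proof. ∎

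## 6. Application to the forward-backward residual

Let $f$ have an $L_f$-Lipschitz gradient. Let $g$ be proper, closed and prox-bounded with threshold $\gamma_g$, and suppose that $\varphi=f+g$ has a minimizer. Fix $0<\gamma<\min\{\gamma_g,1/L_f\}$. The forward-backward envelope
$$\varphi_\gamma(x)=\min_z\Big\{f(x)+\langle\nabla f(x),z-x\rangle+\tfrac1{2\gamma}\|z-x\|^2+g(z)\Big\}$$
satisfies, by [15, §4.2],
$$\varphi_\gamma(\bar x)\le\varphi(\bar x)\le\varphi_\gamma(x)-\frac{1-\gamma L_f}{2\gamma}\|x-\bar x\|^2\qquad\text{for }\bar x\in T_\gamma(x).\tag{6.1}$$
We adopt the local hypotheses under which [15] obtains superlinear rates.

**Assumption II.** The point $x^\star$ is a strong local minimizer of $\varphi$, and a fixed point of $T_{\gamma'}$ for some $\gamma'>\gamma$. The Hessian of $f$ exists and is Lipschitz near $x^\star$. The function $g$ is prox-regular and strictly twice epi-differentiable at $x^\star$ for $-\nabla f(x^\star)$. Its second epi-derivative is $\langle d,Md\rangle$ on a subspace $S$ and $+\infty$ elsewhere, with $M$ symmetric and vanishing on $S^\perp$.

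Let $A=\nabla^2f(x^\star)$, and let $\Pi_S$ be the projector onto $S$. By [15, Thms. 4.10 and 4.11, and their proofs], $A+M$ is positive definite on $S$. Moreover, $R_\gamma$ is single-valued near $x^\star$ and strictly differentiable at $x^\star$, with nonsingular Jacobian
$$J=\gamma^{-1}(I-PQ),\qquad P=\Pi_S(I+\gamma M)^{-1}\Pi_S,\qquad Q=I-\gamma A.$$

**Theorem 6.1 (The angle of the residual).** *Let Assumption II hold.*

1. *If $f$ and $g$ are convex, then $J$ is accretive and $2\sin\vartheta\le\sqrt{\gamma L_f}<1$.*
2. *In general, $J$ is accretive for all small $\gamma$, and $\vartheta=O(\sqrt\gamma)$ as $\gamma\to0$.*

*Proof.* (1) For nonzero $z\in\mathbb C^n$, put $X=z^*(I-P)z$ and $Y=z^*(I-Q)z$. Then
$$\gamma z^*Jz=X+Y-((I-P)z)^*(I-Q)z.$$
Convexity gives $\|(I-P)z\|^2\le X$ and $\|(I-Q)z\|^2\le\gamma L_fY$. So $\gamma z^*Jz$ lies in the disc with center $X+Y$ and radius $\frac12\sqrt{\gamma L_f}\,(X+Y)$. The center is positive, since otherwise $Jz=0$.

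(2) We have $J=\Sigma-(I-P)A$, with the symmetric matrix
$$\Sigma=\gamma^{-1}(I-P)+A=\gamma^{-1}\Pi_{S^\perp}+M+A+O(\gamma).$$
As $A+M$ is positive definite on $S$, we have $\Sigma\succeq(I+\gamma^{-1}\Pi_{S^\perp})/C$ for small $\gamma$. Hence
$$|z^*(I-P)Az|\le C\big(\|\Pi_{S^\perp}z\|\|z\|+\gamma\|z\|^2\big)\le C\sqrt\gamma\,z^*\Sigma z.\qquad∎$$

The angle $\pi/6$ is known for products of two orthogonal projections; see [8]. Here it coincides with the stability threshold of BFGS.

In the convex case, and for small $\gamma$ in general, unmodified BFGS on $R_\gamma$ therefore converges locally from every $H_0$. Suppose in addition that $R_\gamma$ is affine near $x^\star$, as for quadratic $f$ and polyhedral $g$ under strict complementarity. Then Theorem 5.1 shows that this convergence is R-superlinear for almost all initial data.

A watchdog strategy in the spirit of [6] makes the safeguarded method global.

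**Algorithm 1.** Given $z^0$, repeat the following for $l=0,1,\dots$, stopping if a zero residual is found.

1. Choose $x_0\in T_\gamma(z^l)$ and set $H_0=\gamma I$.
2. Run safeguarded BFGS with $r_k\in R_\gamma(x_k)$, for as long as $\alpha_k>0$ and $\|s_k\|+\|r_{k+1}\|\le2^{-k}\|r_0\|^{1/2}$.
3. Let $z^{l+1}$ be an iterate $x_k$ of this run with the least value of $\varphi_\gamma$.

**Theorem 6.2 (Global and superlinear convergence).** *Suppose that Algorithm 1 does not stop. Then either some inner run is infinite and converges to a fixed point of $T_\gamma$, or all cluster points of $(z^l)$ are fixed points of $T_\gamma$. If this limit, or one of these cluster points, satisfies Assumption II with $J$ accretive, then the first alternative holds and the convergence is R-superlinear.*

*Proof.* An infinite run has summable steps and vanishing residuals. If instead there are infinitely many runs, (6.1) gives $\operatorname{dist}(z^l,T_\gamma(z^l))\to0$. In both cases the first claim follows because $T_\gamma$ has a closed graph.

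Suppose that a cluster point $x^\star$ of $(z^l)$ satisfies the hypotheses. Then runs start arbitrarily close to $x^\star$. By Theorem 4.3 they satisfy $\|s_k\|+\|r_{k+1}\|\le C2^{-k}\|r_0\|$. Once $C\|r_0\|^{1/2}\le1$, such a run never ends, a contradiction. So the first alternative holds, and Theorem 4.3 gives the rate. ∎

## 7. Conclusions

On a nonsymmetric equation the BFGS matrices cannot approach the inverse Jacobian, and they do not need to. The decrease of $W$ pushes the steps into subspaces of ever smaller dimension, and only a planar spiral can stop this process. This gives an explanation for the success of symmetric updates on the forward-backward residual.

We have not proved Q-superlinear rates, nor the almost everywhere statement for nonlinear mappings. Limited-memory updates and the interleaved steps of ZeroFPR also remain open, since the proof of (3.2) does not apply to them.

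## Appendix A. Proofs of Section 5

**Proof of Lemma 5.2.** Since $\|\hat s\|^2=a$, identity (2.5) gives
$$H^+-H\preceq\hat s^+\hat s^{+\top}+a\,\hat s\hat s^\top,\qquad\operatorname{tr}H^+-\operatorname{tr}H\le a^++a^2.\tag{A.1}$$
For $L\ge1$ let $\Phi=\log\det(I+H/L)\ge0$. By (A.1), $\Phi^+-\Phi\le(a^++a^2)/L$.

The BFGS update of $I$ has determinant one and bounded norm, so it dominates $I/C$. It follows that
$$I+H^+/L\preceq C\big(V(I+H/L)V^\top+ss^\top/\alpha\big).$$
The matrix in parentheses is the BFGS update of $I+H/L$. Its determinant is
$$e^\Phi\,\frac{s^\top(I+H/L)^{-1}s}\alpha\le e^\Phi\min\{1,L/a\}.$$
So we also have $\Phi^+-\Phi\le C-\log^+(a/L)$.

Let $S(t)=\sum_{k\le K}\max\{\log a_k-t,0\}$. For $t\ge\log K$ take $L=e^{5t}$. Use the first bound on $\Phi^+-\Phi$ when $a,a^+\le e^{2t}$. Use the second at the remaining steps, of which there are at most $1+2S(t)/t$. Summation gives
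$$S(5t)\le C(1+S(t)/t).$$
Start from $t=K^{\epsilon/2}$, where $S(t)\le CK$ by Lemma 2.1, and iterate $\lceil2/\epsilon\rceil$ times. This yields $\max_{k\le K}\log a_k\le CK^{\epsilon/2}$. The claim follows from (A.1). ∎

**Proof of Lemma 5.4.** Let $t\in\mathcal T$. Since $a_i\ge1/(CK)\ge\sigma^3$, Lemma 3.3 gives $t=O(\sigma)$, $a_i=1+O(\sigma)$ and $\rho_i\le3$.

*Step 1: truncation.* Choose an orthonormal basis with $e_1=p$ and $e_2=w$ in which $G$ is upper Hessenberg. Let $h_i=|G_{i+1,i}|$ and $h_n=0$. Let $j\ge2$ be the first index with $h_j\le\exp(-K^{3j\epsilon})$, and put $\ell=\lceil K^{3(j-1)\epsilon}\rceil$. For any fixed $C$ and large $K$,
$$K^{3\epsilon}\le\ell<m,\qquad h_i\ge e^{-\ell}\quad(2\le i<j),\qquad h_j\Lambda^{C\ell}\le e^{-\ell}.\tag{A.2}$$
Let $\tilde G$ be the leading $j\times j$ block of $G$. It does not depend on $t$.

*Step 2: the truncated matrix is bounded.* Regard the orbit as a BFGS sequence for the matrix $G$, with $H_0=I$. The secant equation gives
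$$G\hat s_i=\hat s_i-\sum_{l\le i}(H_{l+1}-H_l)G\hat s_i.$$
By (2.1) we have $|\hat s_l^\top G\hat s_i|\le C$. So by (2.5), $G\hat s_i$ is a combination of $\hat s_0,\dots,\hat s_{i+1}$ with bounded coefficients.

Give the coefficient of $\hat s_l$ the weight $2^l$. Each application of $G$ multiplies the weighted sum of absolute coefficients by at most $C$. As $\|\hat s_l\|^2\le CK$, we obtain $\|G^\ell u\|\le C^\ell$. By (A.2), also $\|\tilde G^\ell u\|\le C^\ell$.

Let $z$ be a unit left eigenvector of $\tilde G$ for an eigenvalue $\lambda'\ne1$. Then $z_1=0$. The Hessenberg recursion and (A.2) give $|z_i|\le C^\ell|z_2|$ for all $i$, so $|z^*u|\ge C^{-\ell}$. Hence $|\lambda'|\le C$. The trace of $\tilde G$ is therefore bounded, and $\|\tilde G\|\le C$ by (2.1).

*Step 3: linearization.* In dimension $j$, write a state near a spiral as $p=e_1$, $u\propto e_2+te_1$ and
$$G=\begin{pmatrix}1&q&X_1\\0&1+d&X_2\\0&v&I+D\end{pmatrix},\qquad X=\begin{pmatrix}X_1\\X_2\end{pmatrix},$$
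with the sign of $p$ chosen so that $q>0$. After a step, restore this form by orthonormalizing $u,u^+,e_3,\dots,e_j$. This defines a smooth map $\mathcal F$ near the spirals, which are the states with $(v,t,d)=0$.

The set $v=0$ is invariant, and so is the set of spirals. On spirals, $\mathcal F$ fixes $(q,D)$ and acts linearly on $X$. The derivative of $\mathcal F$ at a spiral is therefore block lower triangular in the order $v,\ (t,d),\ (q,D),\ X$. By (2.4) and (3.1), its diagonal blocks are
$$-\frac Dq,\qquad\begin{pmatrix}-1&-1/q\\-q&0\end{pmatrix},\qquad I,\qquad X\mapsto\begin{pmatrix}0&1\\-1&q\end{pmatrix}X.\tag{A.3}$$
For the first block, $u^+=-e_1-v/q$ to first order when $t=d=0$. For the second, $a=1+d+qt$, $t^+=(1-a)/q$ and $1+d^+=(1+d)/a$ to first order when $v=0$.

None of these blocks depends on $X$. The last two have eigenvalues of modulus one, because $0<q<2$. In the coordinates $(t,d/q)$ the second block is symmetric, with eigenvalues $(-1\pm\sqrt5)/2$. The vector $(1,0)$ has a larger component along its expanding eigenvector than along the other one.

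*Step 4: confinement.* For $t\in\mathcal T$, we claim that during $\ell$ steps the orbit of $\tilde G$ remains bounded and has $(v,t,d)=O(\sigma)$, while $(q,D)$ moves by $O(\ell\sigma)=o(1)$.

As long as this holds we have $\rho\ge1/C$. By (A.2) and the Lipschitz bound, the orbit is then within $e^{-\ell}$ of the corresponding block of the true orbit. Lemma 3.3(2) gives $(v,t,d)=O(\sigma)$ at the next step, with an absolute constant. The pair $(q,D)$ moves by $O(\sigma)$ per step, and (2.1) bounds $X$ in terms of the trace. The claim follows by induction.

*Step 5: an invariant cone.* We conclude with the usual cone argument [11]. If the lemma failed for arbitrarily large $K$, we could assume that $j$ is fixed and that $(q,D)$ converges. Let $\mathcal M$ be the limit of the block diagonal matrix (A.3).

Split vectors as $\Delta=\Delta^u+\Delta^c$, according to the eigenvalues of $\mathcal M$ of modulus greater than one or at most one. For small $\theta>0$, choose norms block by block so that $\mathcal M$ expands $\Delta^u$ by at least $1+6\theta$ and $\Delta^c$ by at most $1+\theta$. In the second block use the Euclidean norm in $(t,d/q)$.

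Combine these norms by taking a maximum, with rapidly decreasing weights on the four blocks. This makes the off-diagonal blocks as small as we please. For large $K$, we then have $\|\mathcal F'-\mathcal M\|\le2\theta$ within a fixed distance of all the orbits of Step 4.

For $t,t'\in\mathcal T$, the initial difference of the two orbits satisfies $\|\Delta^c\|\le\|\Delta^u\|$. The component $\Delta^u$ involves only $(v,t,d)$, so the whole difference is $O(\sigma)$ while this inequality holds. By the mean value theorem, the inequality persists and $\|\Delta^u\|$ grows by a factor of at least $1+4\theta$ per step. Therefore
$$|t-t'|\le C(1+4\theta)^{-\ell}\le\exp(-K^{2\epsilon}),$$
contradicting the assumed failure. ∎

**Proof of Lemma 5.6.** We use induction on the dimension $n'$, the case $n'=1$ being immediate. After a change of basis with bounded condition number, as in (5.3), we have $e=e_1$ and
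$$J'=\begin{pmatrix}1&*\\0&J''\end{pmatrix},\qquad H'=\begin{pmatrix}h_0&h^\top\\h&H''\end{pmatrix},$$
where $J''+J''^\top=2I$ and $\|J''\|\le\|J'\|$. By (2.2), $\operatorname{Kr}(H'J',e_1)=\operatorname{Kr}(H''J'',h)$. This is independent of $h_0$ and homogeneous of degree $n'-1$ in $h$.

The determinant $\det(H'J'-I)$ is affine in $h_0$, with slope $\det(H''J''-I)$. Integration in $h_0$ therefore contributes at most
$$\frac{CL}\eta\,|\det(H''J''-I)|^{\eta-1}.$$
In polar coordinates for $h\in\mathbb R^{n'-1}$, the radial integral is $\int_0^{CL}\varrho^{(n'-1)\eta-1}d\varrho\le(CL)^{n'}/\eta$. What remains is an average over unit vectors of the same integral in dimension $n'-1$, with $CL$ in place of $L$. ∎
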